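# A short convergence proof for the secular equations of regularised linear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Cartis, Gould and Toint proved that the Newton and secant methods converge monotonically, Q-linearly and ultimately Q-superlinearly for three families of secular equations from regularised least squares. The exponent must lie in a specified range, and the iteration must start to the left of a positive root, at points where the equation is finite. We give one short, self-contained proof for all three families over their full ranges. Its main step is to expand a single square, and it uses neither second derivatives nor a singular-value decomposition. Under the same starting conditions, we also find the exact ranges of exponents for which two product forms of the equations always give monotone convergence.

**Keywords** Linear least-squares · Regularisation · Secular equation · Newton's method · Secant method

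**Mathematics Subject Classification** 65F22 · 65H05 · 65K05

## 1 Introduction

### 1.1 Motivation

Let $B\in\mathbb R^{m\times n}$ and $g\in\mathbb R^m$, fix $\Delta>0$, $\sigma>0$ and $p\ge2$, and write $\|\cdot\|$ for the Euclidean norm. A small approximate solution of $By=g$ may be sought by minimizing $\|By-g\|$ over the ball $\|y\|\le\Delta$, or by minimizing one of

$$
\frac12\|By-g\|^2+\frac\sigma p\|y\|^p\qquad\text{and}\qquad\|By-g\|+\frac\sigma p\|y\|^p .
$$

Each of these problems leads to a scalar "secular" equation for the parameter $\lambda>0$ in

$$
(B^TB+\lambda I)y(\lambda)=B^Tg. \tag{1.1}
$$

The main theoretical result of Cartis, Gould and Toint [2] is that the Newton and secant methods solve these equations monotonically, even after both sides have been raised to a suitable power. The result appears there once for each problem, as Theorems 2.5, 3.2 and 4.2, with Theorem 2.3 a special case of the first. Our purpose is to prove all of these together by a more direct argument. We compare it with earlier proofs in Sect. 2.4.

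### 1.2 The problem

For $\lambda>0$, put

$$
\pi(\lambda)=\|y(\lambda)\|\qquad\text{and}\qquad\tau(\lambda)=\frac{\|By(\lambda)-g\|}{\lambda}.
$$

The three equations, with the ranges of nonzero exponents treated in [2], are

$$
\pi(\lambda)^\alpha-\Delta^\alpha=0,\qquad \alpha\ge-1, \tag{1.2}
$$

$$
\pi(\lambda)^{\beta(p-2)}-(\lambda/\sigma)^\beta=0,\qquad -\frac1{p-2}\le\beta\le1, \tag{1.3}
$$

$$
(\sigma\tau(\lambda))^\beta-\pi(\lambda)^{-\beta(p-2)}=0,\qquad -1\le\beta\le\frac1{p-2}. \tag{1.4}
$$

If $p=2$, we read $\pi^0$ as $1$ and $1/(p-2)$ as $\infty$. The shape and rank of $B$ are arbitrary.

As in [2], the equation under study is assumed to have a positive root $\lambda_*$. This forces $B^Tg\ne0$ whenever $\pi$ occurs with a nonzero exponent, and $g\neq0$ whenever $\tau$ occurs. Values at $\lambda=0$ are understood as limits from the right, and an iteration stops if it reaches $\lambda_*$.

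### 1.3 Organisation

Section 2 proves the convergence theorem, using an elementary fact about scalar iterations that is proved in Appendix A. Section 3 applies the same argument to other iterations proposed in [2], and is not needed for the theorem. Section 4 concludes.

## 2 Solving the three secular equations

### 2.1 Solution characteristics

We need just one property of shifted linear systems. It goes back to Reinsch [9], and we obtain it by comparing the directions of two solutions.

**Lemma 2.1** *Let $M$ be symmetric, let $c\ne0$, and put $H(\lambda)=M+\lambda I$. On the interval where $H(\lambda)$ is positive definite, the smooth function*

$$
\phi(\lambda)=1/\|H(\lambda)^{-1}c\|
$$

*has a positive, nonincreasing derivative.*

*Proof* Take $\lambda$ and $\mu$ in this interval, and consider the unit vectors

$$
u=\phi(\lambda)H(\lambda)^{-1}c\qquad\text{and}\qquad w=\phi(\mu)H(\mu)^{-1}c .
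$$

The matrix

$$
K=H(\lambda)^{-1}H(\mu)=I+(\mu-\lambda)H(\lambda)^{-1}
$$

is symmetric. It is positive definite, since its eigenvalues are the ratios $(d+\mu)/(d+\lambda)$ with $d$ an eigenvalue of $M$. Moreover $Kw=ru$, where $r=\phi(\mu)/\phi(\lambda)>0$. As $u^Tw\le1$,

$$
0\le(u-w)^TK(u-w)=u^TKu-2r+r\,u^Tw\le u^TKu-r. \tag{2.1}
$$

Multiplying by $\phi(\lambda)$ gives

$$
\phi(\mu)\le\phi(\lambda)+(\mu-\lambda)\,\phi(\lambda)\,u^TH(\lambda)^{-1}u .
$$

Here $u$ does not depend on $\mu$. Thus each point of the graph of $\phi$ lies on a line of positive slope that bounds $\phi$ from above. So $\phi$ is concave, being the minimum of these lines, and $\phi'>0$, since they are its tangents. □

The choice $M=B^TB$, $c=B^Tg$ shows that $1/\pi$ has a positive, nonincreasing derivative on $(0,\infty)$. So does $1/\tau$. Indeed, if $z=(g-By(\lambda))/\lambda$, then (1.1) says that $B^Tz=y(\lambda)$, and hence

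$$
(BB^T+\lambda I)z=g,\qquad\|z\|=\tau(\lambda). \tag{2.2}
$$

The lemma therefore applies with $M=BB^T$ and $c=g$.

### 2.2 A common secular equation and its solution

From now on $\phi=1/\pi$. The left-hand sides of (1.2)–(1.4) all have the form $\pm(v^\gamma-\phi^{-q\gamma})$, with the following data.

| Equation | $v(\lambda)$ | $q$ | $\gamma$ |
|---|---|---|---|
| (1.2) | $\Delta$ | $1$ | $\alpha$ |
| (1.3) | $\lambda/\sigma$ | $p-2$ | $\beta$ |
| (1.4) | $1/(\sigma\tau(\lambda))$ | $p-2$ | $-\beta$ |

In the first row $v'=0$, while in the other two $v'$ is positive and nonincreasing. The three ranges of exponents amount to

$$
1+q\gamma\ge0\qquad\text{and, unless $v$ is constant,}\qquad1-\gamma\ge0. \tag{2.3}
$$

When $q=0$, the function $\phi$ plays no part, and terms with coefficient $q$ are omitted.

**Theorem 2.2** *Consider any one of (1.2)–(1.4), with a nonzero exponent in the stated range, and suppose that it has a root $\lambda_*>0$. Then Newton's method from any $\lambda_0\in(0,\lambda_*]$, and the secant method from any $0\le\lambda_0<\lambda_1\le\lambda_*$, generate iterates that increase to $\lambda_*$. The convergence is globally Q-linear and ultimately Q-superlinear. A secant start $\lambda_0=0$ presupposes that the left-hand side is finite there.*

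*Proof* Neither method changes when the equation is multiplied by a nonzero constant, so we may work with $\theta=(v^\gamma-\phi^{-q\gamma})/\gamma$. Its derivative is

$$
\theta'=\frac{v'}{v^{1-\gamma}}+q\,\frac{\phi'}{\phi^{1+q\gamma}}. \tag{2.4}
$$

By Sect. 2.1 and (2.3), each term either vanishes identically or is a positive nonincreasing function divided by a positive nondecreasing one. At least one term does not vanish. Hence $\theta'$ is positive and nonincreasing, and Lemma A.1 gives the result. □

### 2.3 Starting values

Two details confirm that Theorem 2.2 contains the statements in [2].

First, the starting values for (1.4) are described there by the condition $\rho(\lambda)\ge0$, where $\rho=\sigma\tau-\phi^{p-2}$. By Sect. 2.1, $\rho$ is strictly decreasing. It is negative for large $\lambda$, because (2.2) gives $\tau(\lambda)\le\|g\|/\lambda$. So, for $\lambda>0$, the condition says exactly that a root $\lambda_*\ge\lambda$ exists.

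Second, the proviso about $\lambda_0=0$ is not stated in [2], but without it the first secant step is undefined. As $\lambda\downarrow0$, the vector $y(\lambda)$ tends to the minimum-norm least-squares solution, which is nonzero when $B^Tg\ne0$. Also $v$ tends to a finite limit $v(0)\ge0$. The proviso therefore fails only when $\gamma<0$ and $v(0)=0$, as happens for (1.3) with $\beta<0$. It always holds for (1.2).

### 2.4 Relation to earlier proofs

The use of $1/\pi$ in place of $\pi$ is due to Reinsch [9] and Hebden [7]. The usual proof of its concavity differentiates twice and settles the sign of the result by the Cauchy–Schwarz inequality [3, Sect. 7.3]. In [2] this calculation is made for a general power, and is transferred to $\pi$ and $\tau$ through their singular-value expansions. Convex and concave cases are then distinguished for each equation.

Here (2.1) replaces the curvature calculation, (2.2) replaces the expansion of the residual, and (2.4) covers all three equations and both signs of the exponent. Identity (2.2) is standard, and is a reduced form of the augmented system [2, (4.5)].

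One could instead diagonalise $M$ and quote the concavity of the power mean of order $-2$ [6, Chap. II], but that result already contains the substance of Lemma 2.1. The same holds for the inequality

$$
(u^TKu)^{-2}\le u^TK^{-2}u ,
$$

which is equivalent to the conclusion $r\le u^TKu$ of (2.1). It is a case of Jensen's inequality, known for operators as a Hölder–McCarthy inequality (see [4]). It is also a one-node Gauss quadrature bound of the kind used by Golub and von Matt [5]. We claim no novelty for the inequality itself. The point of (2.1) is that it proves what is needed in one line, from the definiteness of $K$ and $u^Tw\le1$.

The curvature statements of [2, Lemma 2.1] follow as well. For $\phi$ as in our Lemma 2.1,

$$
(\phi^{-\beta})'=-\beta\,\frac{\phi'}{\phi^{1+\beta}} .
$$

The quotient is positive, nonincreasing for $\beta\ge-1$, and strictly decreasing for $\beta>-1$. Thus $\phi^{-\beta}$ is strictly decreasing and strictly convex if $\beta>0$, and strictly increasing and concave if $-1\le\beta<0$.

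## 3 Solving other forms of the secular equations

### 3.1 Partial linearisation

Let $2<p\le3$ and $\beta=-1$, so that (1.3) reads

$$
\theta(\lambda)=\omega(\lambda)-\sigma/\lambda=0,\qquad\omega=\phi^{p-2}.
$$

An accelerated iteration in [2] linearises $\omega$ alone, and takes $\lambda_{j+1}$ to be the larger zero of

$$
m_j(\lambda)=\omega(\lambda_j)+\omega'(\lambda_j)(\lambda-\lambda_j)-\sigma/\lambda .
$$

The next result is [2, Corollary 3.4]. The comparison with Newton's method in its proof is also taken from [2].

**Corollary 3.1** *Let $2<p\le3$, let $\lambda_*>0$ be a root of (1.3), and let $\lambda_0\in(0,\lambda_*]$. Then each $\lambda_{j+1}$ lies between the Newton iterate for $\theta$ from $\lambda_j$ and $\lambda_*$. The iterates increase to $\lambda_*$, Q-linearly with error ratio at most $1-\theta'(\lambda_*)/\theta'(\lambda_0)$, and ultimately Q-superlinearly.*

*Proof* The derivative $\omega'=(p-2)\phi'/\phi^{3-p}$ is positive and nonincreasing. Hence $m_j$ increases strictly from $-\infty$ to $\infty$ on $(0,\infty)$, and $\lambda_{j+1}$ is its only positive zero. Both $\omega$ and $-\sigma/\lambda$ are concave, so

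$$
\theta(\lambda)\le m_j(\lambda)\le\theta(\lambda_j)+\theta'(\lambda_j)(\lambda-\lambda_j)\qquad\text{for }\lambda>0 .
$$

When $\lambda_j\le\lambda_*$, these three increasing functions have positive zeros, which must occur in the reverse order. Thus (A.2) holds with $\xi_j=\lambda_j$, and the rates follow as in Lemma A.1. □

### 3.2 Product forms

The secular equations for the two penalised problems may also be written as

$$
\left(\lambda/\pi(\lambda)^{p-2}\right)^\beta-\sigma^\beta=0 \tag{3.1}
$$

and

$$
\left(\tau(\lambda)\,\pi(\lambda)^{p-2}\right)^\beta-\sigma^{-\beta}=0. \tag{3.2}
$$

These are (3.8) and (4.10) of [2]. No convergence result is given there for (3.1). For (3.2), convergence is proved when $\beta>0$, and when $p=2$ and $-1\le\beta<0$. The choice $\beta=-1/(p-1)$ is adopted as the default, but for $p>2$ it rests on experiment and is protected by a safeguard. A geometric mean supplies the missing analysis.

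**Theorem 3.2** *Let $p\ge2$ and $\beta\ne0$. Given a positive root and starting values as in Theorem 2.2, the conclusions of that theorem hold for (3.1) if $\beta\le1/(p-1)$, and for (3.2) if $\beta\ge-1/(p-1)$. For every $\beta$ outside the respective range, there are data for which a Newton step from the left overshoots the root.*

*Proof* Take $v$, $q$ and $\gamma$ from the second row of the table for (3.1), and from the third for (3.2). Put

$$
G=(v\phi^q)^{1/(q+1)}\qquad\text{and}\qquad\kappa=(q+1)\gamma .
$$

Each left-hand side is a nonzero multiple of $\theta=(G^\kappa-1)/\kappa$, and each stated range is equivalent to $\kappa\le1$. The weighted arithmetic–geometric mean inequality, followed by the concavity of $v$ and $\phi$, gives

$$
\frac{G(\mu)}{G(\lambda)}
\le\frac1{q+1}\left(\frac{v(\mu)}{v(\lambda)}+q\frac{\phi(\mu)}{\phi(\lambda)}\right)
\le1+\frac{\mu-\lambda}{q+1}\left(\frac{v'(\lambda)}{v(\lambda)}+q\frac{\phi'(\lambda)}{\phi(\lambda)}\right)
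$$

for all $\lambda,\mu>0$. As at the end of the proof of Lemma 2.1, $G'$ is therefore positive and nonincreasing. If $\kappa\le1$, so is $\theta'=G'/G^{1-\kappa}$, and Lemma A.1 applies.

Now let $\kappa>1$, and take $m=n=1$ and $B=g=1$, so that $\pi=\tau=1/(1+\lambda)$. The nonconstant term $f$ of the equation is $\lambda^\beta(1+\lambda)^{q\beta}$ in (3.1), and $(1+\lambda)^\kappa$ in (3.2). In both cases $f'>0$, and

$$
\lambda^2f''(\lambda)/f(\lambda)\to\kappa(\kappa-1)>0\qquad\text{as }\lambda\to\infty .
$$

So $f$ is strictly convex on some interval $[L,\infty)$ with $L>0$. Since $f$ does not involve $\sigma$, we may choose $\sigma$ to make $\lambda_*>L$. The tangent to $f$ at any $\lambda_0\in[L,\lambda_*)$ then lies strictly below $f$ at $\lambda_*$, and hence the Newton iterate exceeds $\lambda_*$. □

## 4 Comments and conclusions

The convergence theorems of [2] follow from three formulae: the square (2.1), the derivative (2.4) and the step ratio (A.1). The restrictions on the exponents are just the conditions under which the denominators in (2.4) are nondecreasing.

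The safeguard in [2, Sect. 4.3] is invoked when a Newton step for (3.2) with $\beta=-1/(p-1)$ passes the root. Theorem 3.2 shows that this cannot happen in exact arithmetic when $0<\lambda_0\le\lambda_*$, and that no smaller exponent has this property for all data. We have not analysed the effect of rounding errors.

## Appendix A

The following fact is classical. Versions appear in [8], [2, Lemma A.1] and [1, Theorem A.1], and the last two contain error bounds of the form (A.2). We prove it for both methods at once, reading monotonicity and the rates from one identity.

**Lemma A.1** *Let $\theta$ have a continuous, positive, nonincreasing derivative on $(0,\infty)$, and let $\theta(\lambda_*)=0$ for some $\lambda_*>0$. Start Newton's method from $\lambda_0\in(0,\lambda_*]$, or the secant method from $0\le\lambda_0<\lambda_1\le\lambda_*$. If $\lambda_0=0$, assume that $\theta$ extends continuously to $0$. Then the iterates increase to $\lambda_*$, globally Q-linearly and ultimately Q-superlinearly.*

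*Proof* Suppose that the iterates have increased so far, and that $0<\lambda_j<\lambda_*$. Both methods take the step

$$
\lambda_{j+1}-\lambda_j=-\theta(\lambda_j)/\theta'(\xi_j),
$$

where $\xi_j=\lambda_j$ for Newton's method and, by the mean-value theorem, $\xi_j\in(\lambda_{j-1},\lambda_j)$ for the secant method. Likewise $-\theta(\lambda_j)=\theta'(\eta_j)(\lambda_*-\lambda_j)$ for some $\eta_j\in(\lambda_j,\lambda_*)$. Since $\xi_j<\eta_j<\lambda_*$,

$$
\frac{\lambda_{j+1}-\lambda_j}{\lambda_*-\lambda_j}=\frac{\theta'(\eta_j)}{\theta'(\xi_j)}\in\left[\frac{\theta'(\lambda_*)}{\theta'(\xi_j)},\,1\right]. \tag{A.1}
$$

Thus $\lambda_j<\lambda_{j+1}\le\lambda_*$, which continues the induction, and

$$
0\le\lambda_*-\lambda_{j+1}\le\left(1-\frac{\theta'(\lambda_*)}{\theta'(\xi_j)}\right)(\lambda_*-\lambda_j). \tag{A.2}
$$

The $\xi_j$ increase, so the factor in (A.2) never exceeds its first value, which is less than one. This is global Q-linear convergence. If the iteration does not terminate, it follows that $\xi_j\to\lambda_*$, so the factor tends to zero and the convergence is Q-superlinear. □

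When $\lambda_0>0$, the factor in (A.2) is at most $1-\theta'(\lambda_*)/\theta'(\lambda_0)$, the constant obtained in [2]. For the smooth functions of Sects. 2 and 3 it is also $O(\lambda_*-\xi_j)$, so Newton's method converges Q-quadratically.
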